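# The Adaptivity Gap of Stochastic Knapsack: A Short Proof of the Factor Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic knapsack problem, items with fixed nonnegative values and independent nonnegative random sizes are inserted one at a time until one of them overflows. The items that fit earn their values. Dean, Goemans, and Vondrák proved that a fixed ordering of the items earns at least a quarter of the expected value of the best adaptive policy. The ordering can be computed deterministically in polynomial time from the values and two statistics of each size distribution. We give a short, self-contained proof of this theorem, for the same policy and arbitrary distributions. It rests on one elementary inequality that holds for every realization of the sizes, and it needs no linear program, polymatroid, martingale, or induction over policies.

*Key words:* stochastic knapsack; adaptivity gap; greedy algorithm; sample-path analysis

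## 1. Introduction.

A textbook approximation algorithm for the knapsack problem sorts the items by value per unit size, packs them in that order, and compares the result with the best single item. Suppose now that sizes are random, and that we learn the size of an item only by committing to it. An *adaptive* policy may use what it has learned to select the next item, whereas a *nonadaptive* policy follows an ordering fixed at the start. The worst-case ratio between the best expected values of the two kinds is the *adaptivity gap*.

The main theorem of Dean, Goemans, and Vondrák [5, Theorem 6.1] says that, for deterministic values and independent sizes, a version of the textbook algorithm comes within a factor of four of every adaptive policy. Their proof has three substantial parts:

- an upper bound on the expected mass that an adaptive policy attempts from a given set, proved by induction over the remaining items for all residual capacities [5, Lemma 5.1];
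- a linear program with exponentially many constraints, solved by the theory of polymatroids [5, §5 and Appendix A];
- a lower bound on the expected mass that a fixed ordering attempts, proved through a recurrence for the conditional means of partial sums [5, Lemma 6.1].

The same product appears in the first and third parts, although their proofs are unrelated. We show that the two bounds are the expectations of the two halves of one inequality between real numbers. The second part turns out to be unnecessary.

**1.1. Outline of results.** Section 2 contains the definitions and two standard facts. We prove the inequality in §3 and deduce the theorem in §4, including the deterministic rule that chooses between the two candidate orderings. This completes the proof. In §5 a few more lines give the companion result [5, Theorem 7.1]: the factor improves to $2/(1-\varepsilon)$ when every mean truncated size is at most $\varepsilon<1$. We do not treat the separate results of [5] on computing adaptive policies or on the ordered and fixed-set models.

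**1.2. Literature review.** The policy, its threshold, and the use of truncated sizes and effective values all come from [5]. We also keep two steps of the original proof: summation by parts along the greedy ordering, and charging the overflowing item to the best single item. Lemma 2.1 below is the usual argument for Wald's identity [6].

The closest precedent for our method is the work of Balseiro and Brown [1]. They compare the greedy policy, one realization at a time, with a decision maker who sees all sizes in advance but pays a mean-zero penalty. This gives an additive bound on the loss of the greedy policy and conditions for its asymptotic optimality. Thus the idea of arguing on each realization is not new for this problem. Our contribution is the two-sided inequality of Lemma 3.1, which we have not seen elsewhere. Its middle term has an explicit expectation, so it supplies both the factor four and the threshold that the algorithm needs.

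Blado et al. [4] study other relaxations of the problem, and Bhalgat et al. [3] obtain better approximation ratios with adaptive policies. Barak and Talgam-Cohen [2] recently raised the lower bound on the adaptivity gap to $1+1/e$, and they report four as the best known upper bound for general instances.

## 2. Preliminaries.

**2.1. The model.** Each item $i\in[n]=\{1,\dots,n\}$ has a deterministic value $v_i\ge0$ and a random size $s_i\ge 0$. The sizes are independent, and the capacity is one. A policy *attempts* distinct items one after another, and it learns the size of each item upon attempting it. Its choices may depend on the sizes seen so far and on independent random coins. If the total size attempted is still at most one, the current item *fits* and earns its value. Otherwise it *overflows* and earns nothing, and the process ends with earlier earnings kept. We write $\mathit{ADAPT}$ for the supremum of the expected value earned over all policies.

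**2.2. Notation and two standard facts.** Following [5], define the *truncated size*, the *mass* (or mean truncated size), and the *effective value* of item $i$ by

$$t_i=\min\{s_i,1\},\qquad \mu_i=\mathbf E[t_i],\qquad w_i=v_i\Pr[s_i\le1].$$

For a set $S$ of items, $t(S)$, $\mu(S)$, and $w(S)$ denote the corresponding sums. Number the items so that

$$w_1/\mu_1\ge w_2/\mu_2\ge\dots\ge w_n/\mu_n,$$

with any items of mass zero placed first. The *greedy ordering* attempts $1,2,\dots,n$ in turn until an item overflows or none remain. Let $\mathit{GREEDY}$ denote its expected value. Items of mass zero have size zero almost surely, so the greedy ordering fits them with probability one.

**Lemma 2.1.** *If $A$ is the set of items attempted by a policy, then for every fixed $J\subseteq[n]$,*

$$\mathbf E[t(A\cap J)]=\sum_{i\in J}\mu_i\Pr[i\in A].$$

*Proof.* The size $s_i$ has no effect on the process before $i$ is attempted. The event $i\in A$ is therefore determined by the other sizes and the coins, and so it is independent of $s_i$. Hence $\mathbf E[t_i\mathbf 1_{i\in A}]=\mu_i\Pr[i\in A]$. Sum over $J$. □

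**Lemma 2.2.** *Let $a,b\in\mathbb R^n$ satisfy $\sum_{i\le k}\mu_ia_i\le\sum_{i\le k}\mu_ib_i$ for all $k\in[n]$, and $a_i\le b_i$ whenever $\mu_i=0$. Then $\sum_iw_ia_i\le\sum_iw_ib_i$.*

*Proof.* For each $k$ with $\mu_k>0$, multiply the $k$th inequality by $w_k/\mu_k-w_{k+1}/\mu_{k+1}\ge0$, reading $w_{n+1}/\mu_{n+1}$ as zero. Adding the results gives the claim for the items of positive mass. For the others it holds term by term. □

## 3. Comparing policies on a single realization.

We will use the telescoping identity

$$1-\prod_{i\le k}(1-z_i)=\sum_{i\le k}z_i\prod_{j<i}(1-z_j).\tag{1}$$

The next lemma involves no probability.

**Lemma 3.1.** *Fix the sizes. Let $A$ be the set of items attempted in a run of any policy, and let $G$ be the set attempted by the greedy ordering. Then for every $k\in[n]$,*

$$\tfrac12\,t(A\cap[k])\;\le\;1-\prod_{i\le k}(1-t_i)\;\le\;t(G\cap[k]).$$

*Proof.* For the left inequality, we may assume that $A\cap[k]$ is nonempty. Let $\ell$ be its member that is attempted last, and let $c$ be the total truncated size of its other members. These all fit, so $c\le1$. Using $0\le 1-t_i\le e^{-t_i}\le 1$ and $e^c\ge1+c$, we get

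$$1-\prod_{i\le k}(1-t_i)\;\ge\;1-(1-t_\ell)e^{-c}\;\ge\;1-\frac{1-t_\ell}{1+c}\;=\;\frac{c+t_\ell}{1+c}\;\ge\;\tfrac12\,t(A\cap[k]).$$

For the right inequality, the middle term is at most $1$, and by (1) it is also at most $t([k])$. If $[k]\subseteq G$, the second bound suffices. Otherwise the greedy ordering overflowed before reaching $k$. Then $G\subseteq[k]$ and $t(G)\ge\min\{1,\sum_{i\in G}s_i\}=1$, so the first bound suffices. □

## 4. A nonadaptive 4-approximation.

Put

$$y_i=\prod_{j<i}(1-\mu_j),\qquad \Psi=\sum_{i=1}^nw_iy_i,\qquad W=\max_iw_i.$$

The policy of [5, §6] is the following.

- If $W\ge\Psi/2$, begin with an item of effective value $W$. Whatever follows it can only add value.
- If $W<\Psi/2$, use the greedy ordering.

Given the numbers $\mu_i$ and $w_i$, this policy is computed deterministically with one sort and $O(n)$ arithmetic operations.

**Theorem 4.1** (Dean, Goemans, and Vondrák). *For every instance of the model in §2.1,*

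$$\tfrac12\,\mathit{ADAPT}\;\le\;\Psi\;\le\;\mathit{GREEDY}+W.$$

*Consequently, the nonadaptive policy above has expected value at least $\Psi/2\ge\mathit{ADAPT}/4$, and the adaptivity gap is at most four.*

*Proof.* Consider any policy. With $A$ and $G$ as in Lemma 3.1, let $x_i=\Pr[i\in A]$ and $g_i=\Pr[i\in G]$. Take expectations in that lemma. Lemma 2.1 evaluates the outer terms. By independence the middle term becomes $1-\prod_{i\le k}(1-\mu_i)$, which we expand by (1). Thus, for every $k$,

$$\tfrac12\sum_{i\le k}\mu_ix_i\;\le\;\sum_{i\le k}\mu_iy_i\;\le\;\sum_{i\le k}\mu_ig_i.\tag{2}$$

Items of mass zero have $x_i\le1=y_i=g_i$, so Lemma 2.2 gives

$$\tfrac12\sum_iw_ix_i\;\le\;\Psi\;\le\;\sum_iw_ig_i=\mathbf E[w(G)].\tag{3}$$

The policy earns $v_i$ only if $i\in A$ and $s_i\le1$. These events are independent, so its expected value is at most $\sum_iw_ix_i\le2\Psi$. Hence $\mathit{ADAPT}\le2\Psi$.

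The greedy ordering earns $v_i\ge w_i$ for every $i\in G$ with at most one exception, the overflowing item. Hence $\Psi\le\mathbf E[w(G)]\le\mathit{GREEDY}+W$.

Finally, if $W\ge\Psi/2$, the first item alone earns $W\ge\Psi/2$ in expectation. If $W<\Psi/2$, then $\mathit{GREEDY}\ge\Psi-W>\Psi/2$. □

The following two notes relate this proof to the statements in [5]. Neither is needed for Theorem 4.1.

*Note 1.* In [5] the threshold is introduced as the optimum $\Psi(1)$ of a linear program: maximize $\sum_iw_iz_i$ over $z\in[0,1]^n$, subject to $\sum_{i\in J}\mu_iz_i\le1-\prod_{i\in J}(1-\mu_i)$ for all $J\subseteq[n]$. This optimum equals our $\Psi$. By (1) and Lemma 2.2, the constraints for the sets $[k]$ bound the objective by $\Psi$. The vector $y$ attains this bound, and it is feasible because

$$\sum_{i\in J}\mu_iy_i\;\le\;\sum_{i\in J}\mu_i\prod_{j\in J,\;j<i}(1-\mu_j)\;=\;1-\prod_{i\in J}(1-\mu_i).$$

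*Note 2.* The proof of (2) does not use the way the items are numbered. Its left half therefore bounds $\mathbf E[\mu(A\cap J)]$ by $2\bigl(1-\prod_{i\in J}(1-\mu_i)\bigr)$ for every set $J$, which is Lemma 5.1 of [5]. Its right half holds, with the same proof, if the ordering stops as soon as the total size reaches one. In that form it is Lemma 6.1 of [5].

## 5. A better ratio for small items.

When every item has small mass, the overflowing item can be charged to the attempted items themselves.

**Theorem 5.1** (Dean, Goemans, and Vondrák). *If $\mu_i\le\varepsilon<1$ for all $i$, then*

$$\mathit{GREEDY}\;\ge\;(1-\varepsilon)\Psi\;\ge\;\frac{1-\varepsilon}{2}\,\mathit{ADAPT}.$$

*Proof.* Let $F\subseteq G$ be the set of items that fit under the greedy ordering, and let $f_i=\Pr[i\in F]$. For every realization and every $k$,

$$\mu(F\cap[k])\;\ge\;\mu(G\cap[k])-\varepsilon\,t(G\cap[k]).$$

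Indeed, the two sets differ only if an item of $[k]$ overflows. In that case they differ by one item, of mass at most $\varepsilon$, and $t(G\cap[k])=t(G)\ge1$. Taking expectations and using Lemma 2.1 and (2), we obtain

$$\sum_{i\le k}\mu_if_i\;\ge\;(1-\varepsilon)\sum_{i\le k}\mu_ig_i\;\ge\;(1-\varepsilon)\sum_{i\le k}\mu_iy_i.$$

Items of mass zero have $f_i=1$, so Lemma 2.2 gives $\mathit{GREEDY}\ge\sum_iw_if_i\ge(1-\varepsilon)\Psi$. Theorem 4.1 gives $\Psi\ge\mathit{ADAPT}/2$. □

## 6. Conclusion.

The factor four is the product of two factors of two. The first is present in every realization: on each prefix of the greedy ordering, no policy attempts more than twice the truncated size that the greedy ordering does. The second is the familiar cost of the overflowing item in the deterministic problem. The product of the two is tight for this policy [5, §6], so a smaller bound on the adaptivity gap would require a different one.
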